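\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Tic}{\mathsf{Ticket}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\Flat}{\mathsf{Flat}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Drop}{\mathsf{Drop}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\best}{\mathrm{best}}

\title{Private PAC Learning May Require Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

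\begin{abstract}
Bun, Cohen and Desai (2024) showed, under cryptographic assumptions, that a concept class can have a polynomial-time online learner and no polynomial-time differentially private PAC learner. We determine how large this gap can be for private learners that use polynomially many samples.

Assuming subexponentially secure indistinguishability obfuscation and one-way functions, the worst-case cost of making a learner private on $d$-bit examples has exactly the same exponent as Circuit-SAT on $d$ variables. In particular, under the Strong Exponential Time Hypothesis, there is a class over $\{0,1\}^d$ that can be learned online with $\poly(d)$ time and mistakes, but that takes time $2^{(1-o(1))d}$ to learn privately from $2^{o(d)}$ samples. Unconditionally, a factor of $2^d$ suffices for every efficiently learnable class. Under the Exponential Time Hypothesis, the separation also holds for concepts of size $\poly(s)$ on examples of only $\omega(\log s)$ bits, whereas it is false for $O(\log s)$ bits.
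\end{abstract}

\tableofcontents

\section{Introduction}

A differentially private learner~\cite{DMNS06,KLNRS11} must output an accurate classifier whose distribution depends only weakly on any one training example. As far as sample complexity is concerned, a class can be learned in this way exactly when it can be learned in Littlestone's mistake-bounded online model~\cite{ABLMM22}. The quantitative form of this equivalence has been sharpened repeatedly~\cite{GGKM21,MY26,ST26}.

Much less is known about running time. The generic private learner of~\cite{KLNRS11} enumerates the concept class, so its time is exponential in the description length of a concept. Bun and Zhandry~\cite{BZ16} gave a class that has an efficient PAC learner but no efficient private one. Bun, Cohen and Desai then showed that even an efficient online learner does not help.

\begin{theorem}[\cite{BCD24}, informal]\label{thm:bcd}
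Under assumptions comparable to indistinguishability obfuscation, some class has an efficient online learner, but has no polynomial-time $(1,1/(4n))$-differentially private PAC learner, where $n$ is the sample size.
\end{theorem}

This theorem does not say how large the cost of privacy is, or which parameter governs it. Each example in its hard class contains a ciphertext, a zero-knowledge proof, and the public parameters of a function-revealing encryption scheme. The example length $d$ is therefore a large polynomial in the security parameter. Even with subexponentially secure primitives, the argument gives a lower bound of only $2^{d^{\kappa}}$ for some small $\kappa>0$. The generic upper bound is $2^{\poly(d)}$.

\begin{question}\label{q:main}
Suppose that a class over $\{0,1\}^d$ has an efficient online learner. How much time can it take to learn it privately from polynomially many samples? How short can the examples be if this time is to be superpolynomial?
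\end{question}

We answer both parts with reductions to and from satisfiability that essentially preserve the number of variables. Below, $s\ge d$ is a size parameter for the target concept, and ``efficient'' means polynomial in $s$.

\begin{theorem}[Informal]\label{thm:informal}
Assume subexponentially secure indistinguishability obfuscation and one-way functions. For every $\rho\in[0,1]$, the following are equivalent.
\begin{itemize}
\item Satisfiability of a circuit $\varphi$ with $k$ inputs can be decided in randomized time $2^{\rho k}\poly(|\varphi|)$.
\item Every efficiently online learnable class has a private PAC learner that uses $\poly(s)$ samples and time $2^{\rho d}\poly(s)$.
\end{itemize}
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. Our main contribution is the lower bound, which holds for one explicit class that we call $\Tic$. It strengthens the conclusion of Theorem~\ref{thm:bcd} as far as possible in three respects.

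\begin{enumerate}
\item \emph{Running time.} Under the randomized Strong Exponential Time Hypothesis (SETH), and with $s=\poly(d)$, private learners with $2^{o(d)}$ samples need time $2^{(1-o(1))d}$. This remains true for $\eps=o(d)$ (Corollary~\ref{cor:seth}). Time $2^d\poly(s)$ suffices for every efficiently PAC learnable class, even with pure privacy (Theorem~\ref{thm:upper}).
\item \emph{Example length.} Under the randomized Exponential Time Hypothesis (ETH), and with only polynomially secure primitives, the separation holds as soon as $d=\omega(\log s)$ (Corollary~\ref{cor:eth}). By the same upper bound, there is no separation when $d=O(\log s)$.
\item \emph{The parameter $\delta$.} Both lower bounds hold for $\delta=M/(32n)$, where $M=2s$ is the mistake bound of our online learner. Every efficient online learner with mistake bound $M$ gives an efficient $(0,O(M/n))$-private learner of the same constant accuracy (Section~\ref{sec:prelim-online}).
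\end{enumerate}

The upper bound shows that some assumption about satisfiability is necessary in the first two items. A restriction on the sample size is also necessary in the first: with about $2^{d/2}$ samples, time about $2^{d/2}$ always suffices (Proposition~\ref{prop:tradeoff}).

Apart from~\cite{BZ16,BCD24}, the closest earlier results concern private query release. Dwork et al.~\cite{DNRRV09} derived its hardness from traitor tracing. Kowalczyk, Malkin, Ullman and Zhandry~\cite{KMUZ16} used obfuscation to make either the data universe or the query family polynomially small, while the other is indexed by strings as long as the security parameter. In a learning problem, the same $d$-bit strings serve both as data and as queries to the hypothesis, so both must be short at once. We are not aware of an earlier lower bound on the time of private PAC learning with a tight exponent, or of one for examples of nearly logarithmic length.

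\subsection{Techniques}

In the class of~\cite{BCD24}, the online learner classifies a new example by comparing it with stored examples, using public parameters. A private learner is not allowed to store an example, and cannot manufacture one. We keep this outline. But for a lower bound of $2^{(1-o(1))d}$, almost every bit of an example has to be hard to guess. This leaves no room for public parameters, proofs or ciphertexts.

\paragraph{Short examples.}
Our public parameters are an obfuscated program $P$, much longer than $d$. We view $P$ as a polynomial, and an example holds only a short identifier $j$, the value of this polynomial at $j$, and a \emph{tag} that fills the remaining bits. Given two identifiers with valid tags, $P$ reveals the label of the second, provided that they come from a suitable pair of groups. Each identifier has only one valid tag. Hence every mistake on a positive example gives the online learner a new evaluation of the polynomial, and after $s$ mistakes it knows $P$. Spreading a long string over many examples with a code is an idea from Decatur, Goldreich and Ron~\cite{DGR99}.

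\paragraph{Tracing without ciphertexts.}
Traitor tracing schemes in the style of~\cite{BSW06,BZ14} test a decoder on special ciphertexts that only a prefix of the keys can decrypt. Our examples have no space in which to encrypt such a prefix. We put the prefixes inside $P$ instead, attached to one block of identifiers that the sample misses. We then show that an accurate private learner must behave noticeably differently when $P$ is changed to reject a single tag, even though neither the learner nor its hypothesis is given that tag. As in~\cite{BZ16,KMUZ16,BCD24}, privacy has to be applied to a nonnegative measure of distinguishing advantage. Ours is the absolute value of a random Fourier coefficient of the hypothesis on the special block.

\paragraph{Embedding a formula.}
Cryptography cannot rule out this behavior, since a tag is much shorter than the security parameter. We use the behavior to solve satisfiability. Inside the obfuscation, the test of the one tag is replaced by a randomly shifted instance of Unique-SAT. This use of obfuscation as a worst-case to average-case reduction follows Komargodski et al.~\cite{KMNPRY14} and, in its fine-grained form, Ilango and Lombardi~\cite{IL25}. Our hybrids use the punctured programming method of Sahai and Waters~\cite{SW14}.

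\paragraph{The matching learner.}
For the converse, we privately build a training set for the non-private learner, one example at a time, by the method of conditional expectations. Each step is a search over a single example, and so is a satisfiability problem on $d$ variables. Running a non-private learner on a privately generated sample is also the approach of Afzali et al.~\cite{AABKLMS26} to distribution learning.

\section{Preliminaries}

Logarithms are base two, and $[N]=\{1,\dots,N\}$. Time is measured on a random access machine.

\subsection{PAC Learning}

A concept class is a family $\cF=(\cF_{d,s})_{d\le s}$. Each member of $\cF_{d,s}$ is a function $f:\{0,1\}^d\to\{0,1\}$ that can be evaluated in polynomial time from a description of length $\poly(s)$.

A learner is given $d$ and $s$, announces a sample size $n$, and receives $n$ labeled examples. It is \emph{$(\alpha,\beta)$-accurate} if the following holds for every $f\in\cF_{d,s}$ and every distribution $\cD$. Given $n$ independent examples $(x,f(x))$ with $x\sim\cD$, with probability at least $1-\beta$ it outputs a hypothesis $h$ with $\Pr_{x\sim\cD}[h(x)\ne f(x)]\le\alpha$.

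The learner \emph{runs in time $T\ge n$} if, on every dataset, it halts in $T$ steps and outputs a deterministic program that can be evaluated at any point in $T$ steps. There is no other restriction on hypotheses. The learner is \emph{efficient} if $T=\poly(s,1/\alpha,1/\beta)$.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06,DKMMN06}]
An algorithm $L$ is \emph{$(\eps,\delta)$-private} if $\Pr[L(S)\in W]\le e^\eps\Pr[L(S')\in W]+\delta$ for every set $W$ of outputs and all datasets $S,S'$ that differ in at most one row.
\end{definition}

Let $R$ be any function from outputs to $[0,1]$. Integrating the definition over the sets $\{R>y\}$ gives
\begin{equation}\label{eq:dp}
\E[R(L(S))]\le e^\eps\,\E[R(L(S'))]+\delta .
\end{equation}
We also use basic composition and closure under post-processing.

\subsection{Online Learning}\label{sec:prelim-online}

An online learner~\cite{Lit88} receives adversarially chosen points one at a time, and predicts the label of each before seeing it. It has \emph{mistake bound $M$} if it errs at most $M$ times whenever the labels come from a concept in the class. It is \emph{efficient} if $M$ and its time per round are $\poly(s)$.

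An efficient online learner gives an efficient PAC learner, which uses $O(M)$ samples when $\alpha=\beta=1/4$~\cite{Lit89}. If we run that learner on a random subset of $O(M)$ out of $n$ rows, any given row is used with probability $O(M/n)$. The result is therefore $(0,O(M/n))$-private.

\subsection{Satisfiability}

All satisfiability algorithms are randomized with bounded error, and the size $|\varphi|$ of a circuit includes its inputs. We use the randomized forms of two hypotheses from~\cite{IP01}. \emph{ETH} states that 3-SAT on $k$ variables has no algorithm with time $2^{o(k)}$. \emph{SETH} states that for every $\eta>0$ there is a $q$ such that $q$-SAT has no algorithm with time $O(2^{(1-\eta)k})$.

\begin{lemma}[Isolation~\cite{VV86}]\label{lem:vv}
There is a randomized polynomial-time map from circuits $\varphi$ with $k$ inputs to circuits $\psi$ with $k$ inputs and size $|\varphi|+O(k^2)$ with the following properties. If $\varphi$ is unsatisfiable, so is $\psi$. Otherwise, $\psi$ has exactly one satisfying assignment with probability $\Omega(1/k)$.
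\end{lemma}

\begin{lemma}[Sparsification~\cite{IPZ01}]\label{lem:sparse}
For all constants $q$ and $\eta>0$, a $q$-CNF on $k$ variables can be rewritten in time $2^{\eta k}\poly(k)$ as a disjunction of at most $2^{\eta k}$ $q$-CNFs with $O(k)$ clauses each.
\end{lemma}

\subsection{Cryptographic Tools}

Two distributions, indexed by a security parameter $\lambda$, are \emph{$\tau$-indistinguishable} if for all large $\lambda$, no circuit of size $\tau(\lambda)$ distinguishes them with advantage more than $1/\tau(\lambda)$.

\begin{definition}
A \emph{$\tau$-secure indistinguishability obfuscator} is a randomized polynomial-time algorithm $\iO$ that takes $1^\lambda$ and a circuit, and outputs a circuit computing the same function. The obfuscations of any two equivalent circuits of the same polynomial size must be $\tau$-indistinguishable.
\end{definition}

\begin{definition}
A \emph{$\tau$-secure puncturable pseudorandom function} (PRF) is a polynomial-time keyed function $F_K$, with any specified input and output lengths up to $\lambda$. From $K$ and a point $z$, one can efficiently compute a key $K\{z\}$ that evaluates $F_K$ at every point other than $z$. For every $z$, the pair $(K\{z\},F_K(z))$ must be $\tau$-indistinguishable from $(K\{z\},u)$, where $u$ is uniform and independent.
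\end{definition}

We call these primitives \emph{polynomially secure} if they are $\tau$-secure for every polynomial $\tau$, and \emph{subexponentially secure} if they are $2^{\lambda^\kappa}$-secure for some $\kappa\in(0,1]$. At either level, puncturable PRFs follow from one-way functions by the construction of~\cite{GGM86}; see~\cite{SW14}. Jain, Lin and Sahai~\cite{JLS21} construct subexponentially secure obfuscation from subexponential versions of well-studied assumptions.

\section{The Concept Class}

The definition of the class involves no cryptography. Fix $d\le s$. Call an integer $\ell\ge1$ \emph{admissible} if
\[
k=d-2\ell-\lceil\log d\rceil\ge1 .
\]
Identify $\{0,1\}^\ell$ with the field $\mathbb{F}_{2^\ell}$, which can be constructed deterministically in time $\poly(\ell)$~\cite{Sho90}. A \emph{ticket} is a pair $w=(j,t)$ consisting of an \emph{identifier} $j\in\mathbb{F}_{2^\ell}$ and a \emph{tag} $t\in\{0,1\}^k$.

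We read a string $P\in\{0,1\}^s$ in two ways. First, it is the padded description of a circuit that maps a pair of tickets to a bit. (A malformed string describes the zero function.) Second, it is the coefficient vector of a polynomial $p_P$ of degree less than $s$ over $\mathbb{F}_{2^\ell}$. The example associated with a ticket is
\[
x_P(j,t)=(\ell,\ j,\ p_P(j),\ t)\in\{0,1\}^d,
\]
where $\ell$ is written with $\lceil\log d\rceil$ bits.

\begin{definition}
A \emph{cluster} of $P$ is a nonempty set $V$ of tickets such that $\{w':P(w,w')=1\}=V$ for every $w\in V$.
\end{definition}

Thus any member of a cluster, together with $P$, is enough to recognize the whole cluster.

\begin{definition}\label{def:class}
A concept in $\Tic_{d,s}$ is specified by an admissible $\ell$, a string $P\in\{0,1\}^s$, and at most $s$ clusters of $P$ whose union contains at most one ticket with each identifier. It labels $x$ with $1$ if and only if $x=x_P(w)$ for some ticket $w$ in this union.
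\end{definition}

To describe a concept, we list $\ell$, $P$, and one ticket from each cluster. This takes $O(sd)$ bits and allows evaluation in polynomial time.

\section{Efficient Online Learner}

\begin{theorem}\label{thm:online}
$\Tic$ has a deterministic online learner with mistake bound $2s$ and time $\poly(s)$ per round.
\end{theorem}

\begin{proof}
The learner stores every example on which it errs. It never errs on a negative example, so all stored examples are positive.

While it has fewer than $s$ stored examples, it predicts $1$ on those and $0$ on everything else. This phase has at most $s$ mistakes. Distinct positive examples have distinct identifiers. So if the phase ends, the learner knows $\ell$ and the values of $p_P$ at $s$ distinct points, and it recovers $P$ by interpolation.

From then on, it predicts $1$ on $x$ exactly when $x=x_P(w')$ for a ticket $w'$ such that $P(w,w')=1$ for some stored ticket $w$. It is correct on all negative examples, and on every cluster from which it has a ticket. Each further mistake therefore supplies a ticket from a new cluster, which can happen at most $s$ times.
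\end{proof}

\section{Hardness of Privately PAC Learning $\Tic$}\label{sec:hard}

This section turns a private learner for $\Tic$ into an algorithm for satisfiability.

\begin{theorem}\label{thm:reduction}
Fix a $\tau$-secure obfuscator and puncturable PRF. There are a randomized algorithm and an integer $C$, independent of $\tau$, for which the following holds for all large $\lambda$.

Let $\eps\ge1$ be an integer. Let $L$ be a $(1/4,1/4)$-accurate, $(\eps,\delta)$-private learner for $\Tic_{d,s}$ with $n$ samples and time $T$, where $\delta\le s/(16n)$. Put $Q=2^\eps ns$, and suppose that
\[
d\le\lambda\le s^{1/C}\qquad\text{and}\qquad\tau(\lambda)\ge(TQ)^C .
\]
Then, given $L$ and these parameters, the algorithm decides satisfiability of circuits with at most $d-C\log Q$ inputs and size at most $\lambda$, in time $T\cdot Q^C$.
\end{theorem}

We first describe a list of experiments, in which consecutive experiments differ by making one tag invalid. Next we show that, for an accurate private learner, one of these changes has a noticeable effect. Finally, we embed a circuit at that change.

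\subsection{The Experiments}

Set
\[
A=200sn^2,\qquad U=100\cdot3^\eps A,\qquad J=\text{the least power of two greater than }U^2,\qquad\gamma=\frac1{20UJ}.
\]
Let $\ell=\lceil\log A\rceil+\log J$ and $k=d-2\ell-\lceil\log d\rceil$. The quantities $A$, $J$ and $1/\gamma$ are all $Q^{O(1)}$, so $k\ge d-C\log Q$ when $C$ is large enough. We may assume that $d-C\log Q\ge1$, so $\ell$ is admissible.

We regard pairs $(a,c)\in[A]\times[J]$ as identifiers, and call $a$ the \emph{block} of $(a,c)$. Take two independent PRF keys $K$ and $K'$. The \emph{correct tag} of $(a,c)$ is $F_K(a,c)\in\{0,1\}^k$, and the \emph{label} of block $a$ is $b_a=F_{K'}(a)\in\{0,1\}$.

\paragraph{The programs.}
A program depends on the two keys, a challenge block $a^*$, a \emph{level function} $\mu:[J]\to\{0,\dots,A\}$, and a set $Z$ of \emph{cancelled} identifiers. A ticket is \emph{valid} if its identifier lies in $([A]\times[J])\setminus Z$ and its tag is correct.

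\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Program $\Pi[\mu,Z]$}, on tickets $((a,c),t)$ and $((a',c'),t')$:
\begin{enumerate}
\item If either ticket is invalid, or if $a\not\equiv a'\pmod s$, output $0$.
\item If $a=a'$, output $1$.
\item If $a'=a^*$, output $1$ if $a\le\mu(c')$, and output $0$ otherwise.
\item Output $b_{a'}$.
\end{enumerate}
\end{minipage}}
\end{center}

The \emph{honest program} has $Z=\emptyset$ and omits line 3. All circuits that we obfuscate have size bounded by one fixed polynomial in $\lambda$, and we pad them to that size. Since $s\ge\lambda^C$, their obfuscations can be written with $s$ bits when $C$ is large enough. For an obfuscation $P$, we abbreviate
\[
x(a,c)=x_P\big((a,c),F_K(a,c)\big).
\]

\begin{lemma}\label{lem:honest}
If $P$ is an obfuscation of the honest program, then some concept in $\Tic_{d,s}$ gives $x(a,c)$ the label $b_a$ for all $(a,c)\in[A]\times[J]$.
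\end{lemma}

\begin{proof}
For each residue $r$ modulo $s$, let $V_r$ be the set of valid tickets whose block $a$ has $a\equiv r$ and $b_a=1$. Take $w\in V_r$, with block $a$. Then $P(w,w')=1$ exactly when $w'$ is valid and its block $a'$ satisfies $a'\equiv r$ and either $a'=a$ or $b_{a'}=1$. As $b_a=1$, this says that $w'\in V_r$. So the nonempty sets $V_r$ are clusters. There are at most $s$ of them, and each identifier has at most one valid ticket.
\end{proof}

\paragraph{Common randomness.}
Every experiment begins with the following independent choices:
\begin{itemize}
\item the keys $K$ and $K'$;
\item a uniformly random sequence of \emph{distinct} blocks $a_1,\dots,a_n,a^*\in[A]$;
\item uniformly random $c_1,\dots,c_n,c^*\in[J]$;
\item a uniformly random nonconstant affine function $\pi:[J]\to\{0,1\}$, where $[J]$ is identified with $\mathbb{F}_2^{\log J}$.
\end{itemize}
It then specifies $\mu$ and $Z$, computes $P\gets\iO(\Pi[\mu,Z])$, and forms the dataset
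\[
S=\big((x(a_i,c_i),\,b_{a_i})\big)_{i\in[n]} .
\]
Unless stated otherwise, it obtains $h\gets L(S)$. Define
\[
R(h)=\frac2J\,\Big|\sum_{c\in[J]}(-1)^{\pi(c)}\,h(x(a^*,c))\Big| .
\]
The function $\pi$ takes each value $J/2$ times, so $R(h)\in[0,1]$. Call a block $\theta$ \emph{active} if $\theta\ne a^*$ and $\theta\equiv a^*\pmod s$.

\paragraph{Three families of experiments.}
For $v\in\{0,\dots,J\}$, let $Z_v=\{(a^*,c):c\le v,\ c\ne c^*\}$.
\begin{description}
\item[$\Flat(\theta,v)$, for $0\le\theta\le A$.] Use $\mu\equiv\theta$ and $Z=Z_v$. Output $h(x(a^*,c^*))$.
\item[$\Split(\theta,v)$, for $1\le\theta\le A$.] Use $\mu=\theta-\pi$ and $Z=Z_v$. Output $(-1)^{\pi(c^*)}h(x(a^*,c^*))$.
\item[$\Drop(\theta,v)$, for $1\le\theta\le A$.] Use $\mu=\theta-\pi$. If $\theta$ is active, use $Z=\{(\theta,c):c\le v\}$, and before running $L$ replace the row with $a_i=\theta$, if there is one, by $(0^d,0)$. If $\theta$ is not active, use $Z=\emptyset$ and leave $S$ unchanged. Output $R(h)$.
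\end{description}
We write $\E[X]$ for the expected output of an experiment $X$.

A \emph{step} is a pair $(X,X')$ of experiments from the same family, with the same $\theta$ and with second arguments $v-1$ and $v$. There are $(3A+1)J$ steps. Each has the following property.

\begin{quote}
$(\star)$ The only difference between $X$ and $X'$ is that $X'$ may cancel one additional identifier $z$. Whether it does so, and the value of $z$, are independent of $K$. The correct tag of $z$ is used neither in the dataset given to $L$ nor in the points at which $h$ is evaluated.
\end{quote}

Indeed, in the first two families $z=(a^*,v)$ with $v\ne c^*$, and the dataset avoids block $a^*$. In the third, $z=(\theta,v)$ with $\theta\ne a^*$, and the only possible row from block $\theta$ has been replaced.

\paragraph{Switches.}
We modify experiments in two ways, both of which we call \emph{switches}. The first replaces the circuit being obfuscated by an equivalent circuit. The second exchanges a PRF value for a uniform value, in an experiment that otherwise needs only the key punctured at that point.

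Our experiments can be implemented by circuits of size $(TQ)^{O(1)}$ and have outputs $y\in[-1,1]$. We get a distinguisher by accepting with probability $(1+y)/2$ and fixing the remaining randomness by averaging. So, when $C$ is large enough, a switch changes the expected output by at most
\[
\xi=2/\tau(\lambda)\le\gamma/20 .
\]

\subsection{Some Cancellation Is Noticeable}

\begin{lemma}\label{lem:step}
Some step $(X,X')$ has $|\E[X]-\E[X']|>\gamma$.
\end{lemma}

\begin{proof}
Suppose not. Then in each family, and for each $\theta$, the expected outputs at $v=0$ and $v=J$ differ by at most $J\gamma$. Let $q_\theta=\E[\Flat(\theta,J)]$. We derive contradictory bounds on $q_A-q_0$.

\paragraph{Accuracy makes $q_A-q_0$ large.}
Let $P$ be an obfuscation of the honest program, and let $\cD$ be uniform on the points $x(a,c)$. Run $L$ on $n$ independent labeled examples from $\cD$, and draw an independent test point $x(a^*,c^*)$. By Lemma~\ref{lem:honest} and accuracy, $h$ labels the test point correctly with probability at least $(3/4)^2=9/16$.

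The $n+1$ blocks drawn are distinct except with probability at most $n^2/A\le1/200$. Condition on their being distinct. The identifiers are now distributed as in our experiments, and the success probability is at least $9/16-1/200$.

We make three switches. First, rewrite the honest program so that it uses $K'\{a^*\}$ and a hardwired bit $b=F_{K'}(a^*)$. Second, make $b$ uniform, both in the program and as the label of the test point. This is allowed because the labels in the dataset can be computed from $K'\{a^*\}$. Third, replace the program by $\Pi[\mu,\emptyset]$ with $\mu\equiv bA$. This is an equivalent program, since its line 3 always outputs $b$.

The success probability is now $\frac12+\frac12\big(\E[\Flat(A,0)]-\E[\Flat(0,0)]\big)$, and it is at least $9/16-1/200-3\xi$. Passing from $v=0$ to $v=J$ gives
\begin{equation}\label{eq:large}
q_A-q_0\ \ge\ \frac18-\frac1{100}-6\xi-2J\gamma .
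\end{equation}

\paragraph{Each increment can be measured within one program.}
In $\Split(\theta,J)$, the only identifier of block $a^*$ that is not cancelled is $(a^*,c^*)$. So the program is equivalent to the one with constant level function $\theta-\pi(c^*)$. Switch to that program. The experiment then depends on $\pi$ only through $\pi(c^*)$, which is a uniform bit independent of all the other choices. Therefore
\[
\Big|\E[\Split(\theta,J)]-\tfrac12(q_\theta-q_{\theta-1})\Big|\le\xi .
\]
Let $R_\theta$ be the expectation of $R(h)$ when $\mu=\theta-\pi$, $Z=\emptyset$, and $L$ receives all of $S$. This is the setting of $\Split(\theta,0)$, in which $c^*$ is used only to compute the output. Averaging over $c^*$ shows that $2\,\E[\Split(\theta,0)]\le R_\theta$. Hence
\begin{equation}\label{eq:increment}
q_\theta-q_{\theta-1}\ \le\ R_\theta+2J\gamma+2\xi .
\end{equation}

\paragraph{Privacy lets us drop a row.}
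Let $G_\theta$ be the event that $\theta$ is active and equals some $a_i$. Fix all the randomness except the coins of $L$. Then $R$ is a fixed function from hypotheses to $[0,1]$. The dataset in $\Drop(\theta,0)$ differs from $S$ in at most one row if $G_\theta$ holds, and equals $S$ otherwise. Applying \eqref{eq:dp} and averaging,
\begin{equation}\label{eq:privacy}
R_\theta\ \le\ e^\eps\,\E[\Drop(\theta,0)]+\delta\Pr[G_\theta].
\end{equation}
Each $a_i$ is active with probability $(A/s-1)/(A-1)\le1/s$. Consequently,
\begin{equation}\label{eq:delta}
\delta\sum_{\theta=1}^A\Pr[G_\theta]\ \le\ \frac{\delta n}{s}\ \le\ \frac1{16}.
\end{equation}

\paragraph{Without block $\theta$, the split is invisible.}
The level functions $\theta-\pi$ and $\theta$ can give different answers only if line 3 is reached with $a=\theta$. This requires $\theta$ to be active and block $\theta$ to contain a valid ticket, which never happens in $\Drop(\theta,J)$. In that experiment we may therefore switch to $\mu\equiv\theta$.

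After this switch, $\pi$ is independent of the function $g(c)=h(x(a^*,c))$. So $R(h)/2$ is the absolute value of a uniformly random nonconstant Fourier coefficient of $g$. By Parseval's identity, the squares of these $J-1$ coefficients sum to the variance of $g$, which is at most $1/4$. It follows that $\E[R(h)^2]\le1/(J-1)\le1/U^2$, and so $\E[R(h)]\le1/U$. Undoing the switch and returning to $v=0$,
\begin{equation}\label{eq:small}
\E[\Drop(\theta,0)]\ \le\ \frac1U+\xi+J\gamma .
\end{equation}

\paragraph{Combining the bounds.}
Sum \eqref{eq:increment} over $\theta\in[A]$, and substitute \eqref{eq:privacy}, \eqref{eq:delta} and \eqref{eq:small}. This gives
\[
q_A-q_0\ \le\ \frac1{16}+Ae^\eps\Big(\frac1U+\xi+J\gamma\Big)+2A(J\gamma+\xi).
\]
Now compare with \eqref{eq:large}, using $\xi\le J\gamma=1/(20U)$ and $Ae^\eps/U\le1/100$. We obtain
\[
\frac18-\frac1{100}\ \le\ \frac1{16}+\frac1{100}+14Ae^\eps J\gamma\ \le\ \frac1{16}+\frac1{100}+\frac{7}{1000}.
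\]
The left side is $0.115$ and the right side is $0.0795$, a contradiction.
\end{proof}

\subsection{From a Noticeable Cancellation to Satisfiability}

Let $(X,X')$ be a step, and let $\psi$ be a circuit with $k$ inputs and size $O(\lambda^2)$. The experiment $X^\psi$ is the same as $X$, with one change whenever the identifier $z$ in $(\star)$ exists. It draws a uniform $u\in\{0,1\}^k$, and its program treats a ticket $(z,t)$ as valid if and only if $\psi(t\oplus u)=1$. The program checks all other tags using $K\{z\}$.

\begin{lemma}\label{lem:embed}
If $\psi$ is unsatisfiable, then $|\E[X^\psi]-\E[X']|\le\xi$. If $\psi$ has exactly one satisfying assignment, then $|\E[X^\psi]-\E[X]|\le3\xi$.
\end{lemma}

\begin{proof}
Condition on the choices that determine $z$. If $z$ does not exist, the three experiments coincide, so suppose that it does.

If $\psi$ is unsatisfiable, no ticket with identifier $z$ is valid. The program is then equivalent to that of $X'$, and one switch suffices.

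Suppose that $y$ is the only satisfying assignment. First switch to the program that compares the tag of $z$ with the hardwired string $t^*=y\oplus u$. This string is uniform and independent of $K$, and $u$ no longer appears anywhere else. By $(\star)$, the rest of the experiment can be run from $K\{z\}$. So a second switch replaces $t^*$ by $F_K(z)$. The program is now equivalent to that of $X$, and a third switch finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
First suppose that $\psi$ has at most one satisfying assignment. For every step $(X,X')$, estimate $\E[X^\psi]$ and $\E[X']$ by running each experiment $O(\gamma^{-2}\log(AJ))$ times. By Hoeffding's inequality, with probability at least $2/3$ all the estimates are within $\gamma/8$ of the true values. Accept if the two estimates for some step differ by more than $\gamma/2$.

Assume that the estimates are accurate. If $\psi$ is unsatisfiable, Lemma~\ref{lem:embed} shows that every pair differs by at most $\xi+\gamma/4<\gamma/2$. If $\psi$ has one satisfying assignment, the pair for the step in Lemma~\ref{lem:step} differs by at least $\gamma-3\xi-\gamma/4>\gamma/2$. The answer is correct in both cases.

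One experiment runs $L$ once, evaluates $h$ at most $J$ times, and takes $Q^{O(1)}$ further time. The algorithm runs $Q^{O(1)}$ experiments, so its total time is $T\cdot Q^{O(1)}$.

Given a general circuit $\varphi$, add unused inputs until it has $k$ of them. Apply Lemma~\ref{lem:vv} independently $O(k)$ times. Run the algorithm above on each result, with its error reduced by majority vote, and accept if any result is accepted. This costs a further factor of $\poly(k)\le Q^{O(1)}$.
\end{proof}

\section{A Matching Private Learner}

The results of this section are unconditional. In it, $\poly$ denotes a polynomial in $s$, $1/\alpha$, $1/\beta$ and $1/\eps$, and we take $\eps\le1$.

\begin{theorem}\label{thm:upper}
Let $\cF$ be efficiently PAC learnable, and let $\rho\in[0,1]$. Suppose that satisfiability of circuits $\varphi$ with $k$ inputs can be decided in time $2^{\rho k}\poly(|\varphi|)$. Then $\cF$ has an $(\alpha,\beta)$-accurate, $(\eps,0)$-private learner with $\poly$ samples and time $2^{\rho d}\cdot\poly$. In particular, this always holds with $\rho=1$.
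\end{theorem}

\begin{proof}
Let $\alpha_0=\alpha\beta/12$, and let $L_0$ be an efficient $(\alpha_0,\alpha_0)$-accurate learner with $m$ samples. Put $\eta=\alpha_0/m$.

Fix the target concept and distribution. For arbitrary labeled points $z_1,\dots,z_i\in\{0,1\}^{d+1}$, let $\Phi(z_1,\dots,z_i)$ be the expected error of $L_0$ when it is run on these points followed by $m-i$ fresh labeled examples. Then $\Phi(\emptyset)\le2\alpha_0$. Moreover, $\Phi(z_{<i})$ is the average of $\Phi(z_{<i},z)$ over a fresh labeled example $z$. So some $z$ has $\Phi(z_{<i},z)\le\Phi(z_{<i})$.

\paragraph{The algorithm.}
We choose $z_1,\dots,z_m$ in $m$ rounds, and then output $L_0(z_1,\dots,z_m)$ using fresh coins.

Round $i$ uses $N$ new batches of data, where $N=\poly$ is fixed below. A batch consists of $m-i$ training examples and one test example, and we draw coins for $L_0$ for each batch. For $z\in\{0,1\}^{d+1}$, run $L_0$ on $z_{<i}$, then $z$, then the training examples of a batch. Let $\score(z)$ be the number of batches in which the resulting hypothesis errs on the test example. For a bit string $u$, let $\best(u)$ be the least score of any $z$ with prefix $u$.

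We choose $z_i$ one bit at a time, with the exponential mechanism~\cite{MT07}. If the current prefix is $u$, we append the bit $b$ with probability proportional to $\exp(-\eps_0\cdot\best(ub))$, where $\eps_0=\eps/(4(d+1))$.

\paragraph{Running time.}
Once the data and coins are fixed, $\score$ is computed by a circuit of polynomial size. So $\best(ub)$ can be found with $N+1$ satisfiability tests, each on at most $d$ inputs.

Each of the two ideal probabilities above is at least $e^{-N}/2$. With polynomial overhead, we can make the total error from the satisfiability tests and from rounding smaller than $\eps_0e^{-N}/4$. On every dataset, the actual probability of each bit is then within a factor $e^{\pm\eps_0}$ of the ideal one.

\paragraph{Privacy.}
Fix the coins drawn for the batches. An input row belongs to only one batch of one round. Given the earlier outputs, changing that row changes each score in that round by at most $1$, and hence each value of $\best$ by at most $1$. An ideal probability changes by a factor of at most $e^{2\eps_0}$, and an actual one by at most $e^{4\eps_0}$. Composition over the $d+1$ bits of the round shows that $(z_1,\dots,z_m)$ is $(\eps,0)$-private. The hypothesis is obtained by post-processing.

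\paragraph{Accuracy.}
The data in round $i$ are independent of $z_{<i}$. By Hoeffding's inequality and a union bound,
\[
|\score(z)/N-\Phi(z_{<i},z)|\le\eta\quad\text{for all }z,
\]
except with probability $2^{d+2}e^{-2\eta^2N}$. Also, $\best(u)=\min\{\best(u0),\best(u1)\}$. So appending a bit raises $\best$ by more than $\eta N/(d+1)$ with probability at most $2\exp(-\eps_0\eta N/(d+1))$.

Choose $N=\poly$ so that these failure probabilities, over all rounds and bits, sum to at most $\beta/4$. If nothing fails, then $\score(z_i)\le\min_z\score(z)+\eta N$ in each round. Hence $\Phi(z_{\le i})\le\Phi(z_{<i})+3\eta$, and
\[
\Phi(z_1,\dots,z_m)\le5\alpha_0\le\alpha\beta/2 .
\]
By Markov's inequality, the final hypothesis then has error more than $\alpha$ with probability at most $\beta/2$.
\end{proof}

More samples can shorten the search. This shows that a loss polynomial in $n$, as in Theorem~\ref{thm:reduction}, is unavoidable under our assumptions.

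\begin{proposition}\label{prop:tradeoff}
Let $\cF$ be efficiently PAC learnable, and let $1\le H\le2^{d/2}$. Then $\cF$ has an $(\alpha,\beta)$-accurate, $(\eps,\delta)$-private learner with $H\cdot\poly$ samples and time $(2^d/H)\cdot\poly$, where the polynomial may also depend on $\log(1/\delta)$.
\end{proposition}

\begin{proof}
We use the stability-based histogram (see~\cite{BNS16}). Given $H\cdot\poly$ samples and as much time, it $(\eps,\delta)$-privately outputs a list of sample points which, with probability $1-\beta/8$, includes every point of probability at least $1/H$. Run it on a separate set of labeled examples.

Then run the algorithm of Theorem~\ref{thm:upper}, but restrict each round to a set of candidates. The candidates are this list and $(2^d/H)\cdot\poly$ fresh uniform strings in $\{0,1\}^{d+1}$. We compute $\best$ by enumerating the candidates, and never append a bit that no candidate matches. Given the list, the candidates are independent of the data of the round, so the privacy proof still applies. The time is $(H+2^d/H)\cdot\poly$.

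Call $z$ \emph{good} in round $i$ if $\Phi(z_{<i},z)\le\Phi(z_{<i})+\eta$. By Markov's inequality, a fresh labeled example is good with probability at least $\eta/(1+\eta)\ge\eta/2$. If some good point has probability at least $1/H$, it is on the list. Otherwise there are at least $\eta H/2$ good points, and the uniform strings include one except with probability $\beta/(8m)$. So, if nothing fails, $\Phi$ grows by at most $4\eta$ per round and ends at most at $6\alpha_0=\alpha\beta/2$. The total failure probability is at most $\beta/8+\beta/8+\beta/4+\beta/2=\beta$.
\end{proof}

\section{Tight Separations}

We now combine the two reductions.

\begin{theorem}\label{thm:main}
Assume subexponentially secure indistinguishability obfuscation and one-way functions. For every $\rho\in[0,1]$, the following are equivalent.
\begin{enumerate}
\item Satisfiability of circuits $\varphi$ with $k$ inputs can be decided in randomized time $2^{\rho k}\poly(|\varphi|)$.
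\item Every efficiently PAC learnable class has an $(\alpha,\beta)$-accurate, $(\eps,0)$-private learner with $p$ samples and time $2^{\rho d}p$, for some $p=\poly(s,1/\alpha,1/\beta,1/\eps)$.
\item The efficiently online learnable class $\Tic$ has a $(1/4,1/4)$-accurate, $(1,1/(4n))$-private learner with $n=\poly(s)$ samples and time $2^{\rho d}\poly(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} shows that (1) implies (2). By Theorem~\ref{thm:online} and Section~\ref{sec:prelim-online}, $\Tic$ is efficiently PAC learnable, so (2) implies (3).

Assume (3), with $n\le s^b$ for a constant $b$, and let $\tau(\lambda)=2^{\lambda^\kappa}$. Given a large circuit $\varphi$ with $k$ inputs, set
\[
\lambda=\lceil|\varphi|^{2/\kappa}\rceil,\qquad s=\lambda^C,\qquad d=k+\lceil C\log(2s^{b+1})\rceil=k+O(\log|\varphi|).
\]
Then $d\le\lambda$, $k\le d-C\log Q$, and $1/(4n)\le s/(16n)$. Also $(TQ)^C=2^{O(|\varphi|)}\le\tau(\lambda)$. So Theorem~\ref{thm:reduction} decides $\varphi$ in time $2^{\rho d}\poly(s)=2^{\rho k}\poly(|\varphi|)$.
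\end{proof}

The next statement fixes the concept size to be polynomial in $d$, and allows many more samples and much weaker privacy.

\begin{corollary}\label{cor:seth}
Assume SETH and subexponentially secure indistinguishability obfuscation and one-way functions. There is a polynomial $s(d)$ such that $\Tic_{d,s(d)}$ is online learnable with $\poly(d)$ time and mistakes, and has the following property. For every $\eta\in(0,1)$ there is a $\nu>0$ such that it has no $(1/4,1/4)$-accurate, $(\nu d,\,s(d)/(16n))$-private learner with $n\le2^{\nu d}$ samples and time $2^{(1-\eta)d}$.
\end{corollary}

\begin{proof}
Let $\tau(\lambda)=2^{\lambda^\kappa}$, and take $\lambda=d^{\lceil2/\kappa\rceil}$, $s(d)=\lambda^C$ and $\nu=\eta/(12C)$. Suppose that such a learner exists, and put $\eps=\lceil\nu d\rceil$. For large $d$ we have $Q\le2^{3\nu d}$, so $Q^C\le2^{\eta d/4}$. Also $(TQ)^C=2^{O(d)}\le\tau(\lambda)$.

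Given $k$, choose $d=\lceil k/(1-\eta/4)\rceil$. Theorem~\ref{thm:reduction} decides satisfiability of circuits with $k$ inputs and size at most $k^2$ in time
\[
2^{(1-3\eta/4)d}=O\big(2^{(1-\eta/2)k}\big).
\]
By Lemma~\ref{lem:sparse} with parameter $\eta/4$, for every $q$ we can then solve $q$-SAT in time $2^{(1-\eta/4)k}\poly(k)$. This contradicts SETH.
\end{proof}

Finally, we locate the example length at which the separation begins.

\begin{corollary}\label{cor:eth}
Assume ETH and polynomially secure indistinguishability obfuscation and one-way functions. Let $d(s)$ be computable in time $\poly(s)$, with $d(s)=\omega(\log s)$ and $d(s)\le s^{o(1)}$. Then $\Tic_{d(s),s}$ is efficiently online learnable, but has no efficient $(1/4,1/4)$-accurate, $(1,s/(16n))$-private learner.

On the other hand, and without any assumption, every efficiently PAC learnable class with $d=O(\log s)$ has an efficient $(\eps,0)$-private learner.
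\end{corollary}

\begin{proof}
The last statement is Theorem~\ref{thm:upper} with $\rho=1$. For the lower bound, suppose that there is a private learner with $T=\poly(s)$, and let $\lambda=\lfloor s^{1/C}\rfloor$. Then $(TQ)^C$ is bounded by a fixed polynomial in $\lambda$, so polynomial security suffices for Theorem~\ref{thm:reduction}. For large $s$, we also have $d(s)\le\lambda$ and $C\log Q\le d(s)/2$.

Given a 3-CNF on $k$ variables, search for the least $s\ge k^{4C}$ with $d(s)\ge2k$. Since $d(s)=\omega(\log s)$, this $s$ is $2^{o(k)}$. For large $k$, the formula has size $O(k^3)\le\lambda$ and has at most $d(s)-C\log Q$ inputs. So Theorem~\ref{thm:reduction} decides it in time $\poly(s)=2^{o(k)}$, contradicting ETH.
\end{proof}

\section{Conclusion}

For learners with polynomially many samples, our results answer Question~\ref{q:main} under the stated assumptions. Three questions remain.
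\begin{itemize}
\item What is the right exponent when the sample size is unrestricted? Corollary~\ref{cor:seth} gives time $2^{\Omega(d)}$, and Proposition~\ref{prop:tradeoff} gives time about $2^{d/2}$. Our reduction loses a polynomial in $n$, and so does not determine the constant.
\item Is obfuscation needed for the equivalence with satisfiability? We use it both to trace the hypothesis and to hide a worst-case formula in a tag.
\item Our online learner makes $s$ mistakes just to recover the program $P$. Can a class that is efficiently learnable with a constant number of mistakes also require time $2^{(1-o(1))d}$ to learn privately?
\end{itemize}

\end{document}
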